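# Label-free estimation of misclassification rates for panel data clustering with independent periods

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C14, C23, C38

**Keywords:** Consensus clustering; Minimax rate; Panel data; Quantile regression; Subsampling

**Abstract.** Panel clustering methods are often compared by their stability over subsamples of periods, because their misclassification rates are unobserved. We show that the misclassification rate itself can be estimated. There are $N$ independent units, each with $T$ i.i.d. observations from its own unrestricted distribution. We allow any prespecified rule that classifies a unit from $b\ge T/2$ periods and whose most likely output is the true group. When a fixed fraction of the periods is held out, a signed combination of labels from overlapping subsamples reproduces, in expectation and with exponentially small error, order $\sqrt T$ independent replications of the rule. With $D=\min(T,\log N)$, the resulting estimators attain the minimax rate $D^{-1/2}$, and the minimax rate $\exp\{-\Theta(\sqrt D)\}$ under a margin condition. Both lower bounds hold within a two-group median regression model. We obtain an oracle inequality for choosing among such rules, with leading constant tending to one. Finally, in the worst case over rules, the identified set for the misclassification rate shrinks to a point if and only if $(T-b)/\sqrt T\to\infty$.

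## 1. Introduction

In grouped panel data models, units share slope parameters within latent groups, and the memberships must be estimated. Different methods can give very different answers. In the quantile regression clustering of Zhang et al. (2019), each quantile level defines a method, and in one of their designs the misclassification rate ranges from 4.6% to 34.2% across levels. An analyst would like to know these rates and use the method with the smallest one.

Since the true groups are unknown, Zhang et al. (2019) rerun each method on subsamples containing 80% of the periods and choose the most stable. They support this criterion by simulation. Stability, however, is not accuracy. With two groups, a unit misclassified with probability $r\le1/2$ receives different labels in two independent replications with probability $2r(1-r)$. Even with a second, independent panel, the average disagreement determines the average of $r$ only within a factor of two. More precision calls for many replications, and a panel does not contain even two disjoint subsamples of size $0.8T$.

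In this paper, we show that the missing replications can be recovered from one panel. We assume that units are independent and that periods are i.i.d. within a unit. The assignment rule is prespecified, uses $b\ge T/2$ periods of one unit, and is otherwise arbitrary. Write $L=T-b$ and $D=\min(T,\log N)$.

We first construct a signed statistic whose expectation approximates the joint law of order $L/\sqrt b$ independent replications of the rule. We then use it to estimate the misclassification rate of any rule whose most likely output is the true group. When $L$ is a fixed fraction of $T$, the relative error is $O(D^{-1/2})$, apart from an additive term of nearly order $1/N$. If one reference rule favors the true group by a fixed margin, every other rule can be evaluated with error $\exp(-c\sqrt D)$. Matching lower bounds hold in a median regression model, and the upper bounds give an oracle inequality for choosing the quantile level. Lastly, we show that $L\gg\sqrt T$ is necessary and sufficient for asymptotic identification uniformly over rules. When $L\ll\sqrt T$, one rule can be nearly perfect in one population and nearly a coin toss in another, while the data have exactly the same distribution.

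There are several related lines of work. One gives model-specific conditions for consistent classification; see Lin and Ng (2012), Bonhomme and Manresa (2015), Su et al. (2016) and Gu and Volgushev (2019). Dzemski and Okui (2021, 2024) and Nishi and Okui (2026) allow for classification error in linear models. A second line studies clustering stability and its limitations (Monti et al., 2003; Ben-David et al., 2006; von Luxburg, 2010).

A third line assesses errors without labels. Dawid and Skene (1979) and Steinhardt and Liang (2016) use views that are independent given the label, a condition that fixed effects generally violate. Loper and Regier (2024) use essentially our condition on the most likely label, and bound an error rate by twice the disagreement with an independent replicate. Vu and Faridani (2026) estimate replication probabilities for Gaussian statistics. Luo and Barber (2024) show that a black-box algorithm is hard to evaluate from a single sample unless that sample is many times larger than its input. We have many samples, but each has a different distribution.

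The closest results on rates are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate the distribution of success probabilities in a population of coins, which corresponds to $b=1$. Applied to disjoint subsamples, their methods have only $\lfloor T/b\rfloor$ tosses per unit, and this is also the general limit on the number of moments that can be estimated without bias (Halmos, 1946). At $b=0.8T$ that number is one, whereas we recover order $\sqrt T$ moments approximately. Our construction combines Chebyshev acceleration (Golub and Varga, 1961; Nisan and Szegedy, 1994) with the truncation idea behind the noise-robust polynomials of Sherstov (2013).

Section 2 describes the method and Section 3 gives the upper and lower bounds. Section 4 treats practical issues, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Proposed method

### 2.1. Assignment rules

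Let $Z_{it}=(y_{it},\boldsymbol x_{it})$ be the observation on unit $i$ in period $t$, and let $g_i\in\{1,\dots,G\}$ be its true group. A *rule of order $b$* is a measurable map $h=(h_1,\dots,h_G)$ from $b$ observations to a probability vector, from which a label is drawn. This allows random tie-breaking. Define

$$
p_{ig}=\mathrm E\,h_g(Z_{i1},\dots,Z_{ib}),\qquad r_i=1-p_{ig_i},\qquad R(h)=\frac1N\sum_{i=1}^Nr_i .
$$

Our target is the misclassification rate $R(h)$. Throughout, $G$ is fixed and $L=T-b\le b$.

The leading example is the grouped quantile regression model

$$
Q_{y_{it}}(\tau\mid\boldsymbol x_{it})=\alpha_i(\tau)+\boldsymbol x_{it}'\boldsymbol\beta_{g_i}(\tau). \tag{1}
$$

Let $\bar{\boldsymbol\beta}_1,\dots,\bar{\boldsymbol\beta}_G$ be pilot slopes computed from a separate set of units, on which we condition. Let $\tilde\alpha_i$ be the intercept from the quantile regression on $b$ periods of unit $i$. The assignment step of Zhang et al. (2019) is the rule

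$$
\operatorname*{argmin}_{g}\ \sum_{t=1}^b\rho_\tau\big(y_{it}-\tilde\alpha_i-\boldsymbol x_{it}'\bar{\boldsymbol\beta}_g\big), \tag{2}
$$

where $\rho_\tau(u)=\{\tau-I(u<0)\}u$. Other quantile levels, composite losses and least squares give competing rules.

### 2.2. Replication from overlapping subsamples

Fix an integer $n$ with $2\le n\le L$. Put $s=\lfloor L/n\rfloor$ and $\gamma=s/b$. The following two stages are carried out independently for each unit.

**Stage 1.** Start with $X_{i0}=(Z_{i1},\dots,Z_{ib})$. For $t=1,\dots,n$, obtain $X_{it}$ from $X_{i,t-1}$ by choosing $s$ of the $b$ positions uniformly at random and overwriting them with the next $s$ unused observations. Apply the rule to each subsample, with independent randomization, to obtain labels $Y_{i0},\dots,Y_{in}$.

**Stage 2.** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil3/\sqrt\gamma\rceil$. Define

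$$
q(x)=x\,\frac{\mathsf T_d\{x/(1-\gamma)\}}{\mathsf T_d\{1/(1-\gamma)\}},\qquad q_0=q,\qquad q_j=q^j(q-1)\quad(j\ge1).
$$

Put $k=\lfloor n/(d+1)\rfloor$. For $2\le m\le k$, define weights $w(\ell)$ by the polynomial identity

$$
\sum_{|j|\le k-m}\ \prod_{u=1}^{m-1}q_{j_u}(x_u)=\sum_\ell w(\ell)\,x_1^{\ell_1}\cdots x_{m-1}^{\ell_{m-1}}, \tag{3}
$$

where $j$ ranges over vectors of nonnegative integers and $|j|=\sum_uj_u$. For any function $\varphi$ of $m$ labels, compute

$$
\xi_i(\varphi)=\sum_\ell w(\ell)\,\varphi\big(Y_{i0},Y_{i,\ell_1},Y_{i,\ell_1+\ell_2},\dots,Y_{i,\ell_1+\cdots+\ell_{m-1}}\big). \tag{4}
$$

The weights depend on neither the rule nor the data. We will show that $\xi_i(\varphi)$ has almost the same mean as $\varphi$ evaluated at $m$ independent replications.

**Remark 1.** The subsamples form a reversible Markov chain with spectral gap at least $\gamma$, whatever the data distribution. Waiting for the chain to forget its past takes order $1/\gamma$ steps. The polynomial $q$ achieves this in expectation in order $1/\sqrt\gamma$ steps. The joint truncation in (3) keeps errors from accumulating over the $m-1$ links, and so avoids a logarithmic loss in the rate.

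### 2.3. Estimators of the misclassification rate

For a probability vector $p$, write

$$
1-\max_gp_g=\Big(1-\sum_gp_g^2\Big)\psi(p),
$$

with $\psi=1/2$ at the vertices of the simplex. Let $\Psi$ be the polynomial approximation to $\psi$ of degree at most $m-2$ given by Lemma A.1. Replace each monomial $p_{e_1}\cdots p_{e_v}$ of $\Psi$ by $I(a_3=e_1,\dots,a_{v+2}=e_v)$, and multiply the result by $I(a_1\ne a_2)$. Call this function $\varphi_1(a_1,\dots,a_m)$, and set

$$
\hat R(h)=\frac1N\sum_{i=1}^N\xi_i(\varphi_1).
$$

The second estimator uses a reference rule $h^0$. Apply $h$ and $h^0$ to each subsample and regard the pair $(a,a^0)$ as one label with $G^2$ values. Let $\varphi_2$ indicate that $a_1$ differs from the most frequent label among $a^0_2,\dots,a^0_m$, with ties resolved in a fixed order. Set

$$
\tilde R(h)=\frac1N\sum_{i=1}^N\xi_i(\varphi_2).
$$

In both cases $m=\lfloor c_0k\rfloor$, where $c_0\in(0,1)$ depends only on $G$ and is specified in the proof. If $m<3$, the estimators are set to zero.

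## 3. Theoretical properties

### 3.1. Upper bounds

**Assumption 1.** Units are independent. For each $i$, the observations $Z_{i1},\dots,Z_{iT}$ are i.i.d. with an arbitrary distribution $P_i$. The rules do not depend on these observations except through their arguments.

**Assumption 2.**

(a) For every $i$, $p_{ig_i}=\max_gp_{ig}$.

(b) For some $\mu\in(0,1)$, $p_{ig_i}\ge p_{ig}+\mu$ for every $i$ and every $g\ne g_i$.

Assumption 1 leaves the fixed effects, the error distributions and the covariate distributions unrestricted. Assumption 2(a) links the rule to the true groups, after a common relabeling if needed. It allows units for which the rule is only a random guess. Assumption 2(b) is the stronger margin condition, and Section 4.1 verifies it for rule (2). Neither part requires the misclassification rate to vanish.

Define $\lambda=(nL/b)^{1/2}$.

**Theorem 1.** *We have $k\ge\lfloor\lambda/8\rfloor$. Under Assumption 1, for every rule, every $2\le m\le k$ and every $\varphi$, the statistic (4) uses only $Y_{i0},\dots,Y_{in}$, satisfies $|\xi_i(\varphi)|\le6^n\|\varphi\|_\infty$, and obeys*

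$$
\Big|\mathrm E\,\xi_i(\varphi)-\sum_{a\in\{1,\dots,G\}^m}\varphi(a)\prod_{u=1}^mp_{ia_u}\Big|\le2\|\varphi\|_\infty(10G)^m\,3^{-k}\big(1-\max_gp_{ig}\big).
$$

With $n=L$, we may take $m$ to be a small multiple of $L/\sqrt b$, and the error is exponentially small in $m$. The last factor makes the bound proportional to the unit's own error probability under Assumption 2(a). This yields bounds on relative error, which matter when all the methods being compared are fairly accurate.

**Theorem 2.** *Suppose that Assumption 1 holds. There is a constant $A\ge2$, depending only on $G$, such that for every $\eta>0$ each of the following holds with probability at least $1-2e^{-\eta}$.*

*(i) If $h$ satisfies Assumption 2(a), then, with $C$ depending only on $G$,*

$$
|\hat R(h)-R(h)|\le\frac C\lambda R(h)+\frac{A^n\eta}N .
$$

*(ii) If $h^0$ satisfies Assumption 2(b) and $h$ is arbitrary, then, with $C,c>0$ depending only on $(G,\mu)$,*

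$$
|\tilde R(h)-R(h)|\le Ce^{-c\lambda}\{R(h)+R(h^0)\}+\frac{A^n\eta}N .
$$

Part (ii) covers rules that are stable but wrong. For example, the constant rule with label $g$ has $R(h)=1-N^{-1}\sum_iI(g_i=g)$. Thus the group shares can also be estimated without consistent classification.

Now fix $\delta\in(0,1)$ and take

$$
n=\min\Big\{L,\Big\lfloor\frac{\delta\log N}{\log A}\Big\rfloor\Big\},\qquad\Lambda=\Big\{\frac{L\min(L,\log N)}b\Big\}^{1/2}. \tag{5}
$$

Then $A^n\le N^\delta$. Once $\Lambda$ exceeds a constant, $n\ge2$ and $\lambda$ is of the same order as $\Lambda$. Both estimators are therefore uniformly consistent, under their respective assumptions, whenever $\Lambda\to\infty$. This permits $b/T\to1$.

**Corollary 1.** *Suppose that Assumption 1 holds, that $n$ is given by (5), and that $\Lambda$ exceeds a sufficiently large constant. For rules $h^{(1)},\dots,h^{(J)}$, each of the following holds with probability at least $1-2Je^{-\eta}$. The constants may now also depend on $\delta$.*

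*(i) If all the rules satisfy Assumption 2(a) and $\hat h$ minimizes $\hat R$ among them, then*

$$
R(\hat h)\le\Big(1+\frac C\Lambda\Big)\min_jR(h^{(j)})+\frac{4\eta}{N^{1-\delta}} .
$$

*(ii) If $h^0$ satisfies Assumption 2(b) and $\tilde h$ minimizes $\tilde R$ among arbitrary rules, then*

$$
R(\tilde h)\le(1+Ce^{-c\Lambda})\min_jR(h^{(j)})+Ce^{-c\Lambda}R(h^0)+\frac{4\eta}{N^{1-\delta}} .
$$

Take the candidates to be versions of (2) at different quantile levels or with different composite weights, each satisfying Assumption 2(a). Suppose that $\Lambda\to\infty$ and that the best rate is of larger order than $N^{\delta-1}\log(2J)$. Then the ratio of the selected rate to the best rate tends to one in probability.

### 3.2. Minimax lower bounds

The rates above cannot be improved, even for a simple rule in Model (1). Let $x_{it}$ be uniform on $\{-1,1\}$ and let

$$
y_{it}=x_{it}v_{it},\qquad v_{it}\in\{-1,1\},\qquad\mathrm E\,v_{it}=u_i\ne0, \tag{6}
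$$

with $v_{it}$ independent of $x_{it}$. This is Model (1) with $\tau=1/2$, zero intercepts and slopes $\operatorname{sign}(u_i)$. Let $h^M$ be rule (2) with the known intercept, the known slopes $\pm1$ and fair tie-breaking. It takes a majority vote of $v_{i1},\dots,v_{ib}$ and satisfies Assumption 2(a).

**Theorem 3.** *Consider Model (6) under Assumption 1. Let $T/2\le b\le T$, and let $D=\min(T,\log N)$ exceed a sufficiently large constant.*

*(i) Every estimator $\check R$ satisfies $\sup_{u_1,\dots,u_N}\mathrm E|\check R-R(h^M)|\ge cD^{-1/2}$.*

*(ii) If the supremum is restricted to parameters for which $h^M$ satisfies Assumption 2(b), it is at least $\exp(-C\sqrt D)$.*

*(iii) If a binary characteristic of each unit is also observed, there are two rules satisfying Assumption 2(a) such that every method of choosing between them has worst-case expected excess misclassification rate at least $cD^{-1/2}$.*

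*The constants are absolute, except that those for (ii) depend on $\mu$.*

Suppose that $\kappa T\le L\le T/2$ for a fixed $\kappa>0$, so that $\Lambda\asymp\sqrt D$. Integrating the tail bounds in Theorem 2 and combining them with Theorem 3 gives the minimax mean absolute error for two groups, in the worst case over rules:

$$
\asymp\frac1{\sqrt{\min(T,\log N)}}\quad\text{under 2(a)},\qquad\exp\Big\{-\Theta\Big(\sqrt{\min(T,\log N)}\Big)\Big\}\quad\text{under 2(b)}.
$$

In this sense, an arbitrary rule on an arbitrary sample space is no harder to evaluate than a majority vote.

### 3.3. The number of periods to hold out

We next ask what an unlimited number of units can reveal. Let $G=2$ and let the $P_i$ be drawn from a population $\Pi$. Under Assumption 2(a), the misclassification rate is $R(h,\Pi)=\int\min\{p_1(P),p_2(P)\}\,d\Pi(P)$. The data identify only the mixture $\int P^T\,d\Pi(P)$. The largest possible width of the identified set is

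$$
\mathcal W(b,T)=\sup\Big\{|R(h,\Pi)-R(h,\Pi')|:\int P^Td\Pi=\int P^Td\Pi'\Big\},
$$

where the supremum also ranges over sample spaces and rules of order $b$.

**Theorem 4.** *Let $0\le L\le b$.*

*(i) If $L\ge1$, then $\mathcal W(b,T)\le C\sqrt b/L$ for an absolute constant $C$.*

*(ii) If $b\ge4$ and $L\le b/3$, then $\mathcal W(b,T)\ge3^{-2-2L^2/b}$.*

*(iii) $\mathcal W(b,T)\ge1/2-2(L+1)/\sqrt b$.*

*Consequently, as $T\to\infty$, $\mathcal W(b,T)\to0$ if and only if $L/\sqrt T\to\infty$. If $L/\sqrt T\to0$, then $\mathcal W(b,T)$ tends to its largest possible value, $1/2$.*

**Remark 2.** Deleting many more than $\sqrt T$ observations is a familiar condition for the jackknife to estimate the variance of a sample quantile (Shao and Wu, 1989). Theorem 4 shows that the same order is the exact identification threshold for arbitrary rules in a heterogeneous population. Its lower bounds use an artificial rule. They do not exclude evaluating a particular rule with fewer held-out periods by using its structure.

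## 4. Some practical issues

### 4.1. The margin condition for quantile clustering

In Model (1), let $\varepsilon_{it}$ be the quantile residual and put $\boldsymbol z_{it}=(1,\boldsymbol x_{it}')'$. Define

$$
S_i(\theta)=\mathrm E\{\rho_\tau(\varepsilon_{it}-\boldsymbol z_{it}'\theta)-\rho_\tau(\varepsilon_{it})\}.
$$

**Proposition 1.** *Suppose that Assumption 1 holds, that $\|\boldsymbol z_{it}\|\le M_0$, and that the group slopes are at distance at least $\Delta$ from one another. Suppose also that $c_1\|\theta\|^2\le S_i(\theta)\le c_2\|\theta\|^2$ for all $i$ and $\|\theta\|\le\Delta/2$, where $c_1>0$. There are $c,C>0$, depending only on $(M_0,c_1,c_2)$, with the following property. If $\max_g\|\bar{\boldsymbol\beta}_g-\boldsymbol\beta_g(\tau)\|\le c\Delta$ and $b\Delta^2\ge C$, then rule (2) satisfies Assumption 2(b) with $\mu=1/2$.*

The quadratic bounds follow from the usual density and rank conditions. The requirement $b\Delta^2\ge C$ does not involve $N$, so it allows a nonvanishing fraction of the units to be misclassified. By Corollary 1(ii), the proposition needs to apply at only one known quantile level.

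### 4.2. Comparison with clustering consensus

Consider $h^M$ in Model (6) with $b=\lfloor0.8T\rfloor$ and $|u_i|=d_i/\sqrt T$. By the central limit theorem, the full-sample and subsample means of $\sqrt T\operatorname{sign}(u_i)v_{it}$ converge jointly to $(V,V+\zeta/2)$. Here $V\sim N(d_i,1)$ and $\zeta\sim N(0,1)$ are independent. The limiting error and disagreement probabilities are

$$
r(d)=\Phi(-d\sqrt{0.8}),\qquad\iota(d)=\Pr\{V(V+\zeta/2)<0\}.
$$

For two symmetric groups, the within-cluster consensus of Zhang et al. (2019) tends to $\bar\iota^2+(1-\bar\iota)^2$, where $\bar\iota$ is the average of $\iota(d_i)$.

As $d\to0$, $r(d)/\iota(d)\to\pi/\{2\arctan(1/2)\}\approx3.39$. As $d\to\infty$, the ratio tends to one, because $|\iota(d)-r(d)|\le\Phi(-d)=o\{r(d)\}$. Compare a population with a common large $d$ to one in which a small fraction of units has $d$ near zero and the rest are classified almost perfectly. The fraction can be chosen to make their consensus equal, and their misclassification rates then differ by a factor above three.

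### 4.3. Full-sample labels, dependence and computation

Let $\hat g_i$ be any labels computed from the whole panel. By the triangle inequality, their realized misclassification rate differs from that of the labels $Y_{i0}$ by at most the observable quantity $N^{-1}\sum_iI(\hat g_i\ne Y_{i0})$. The realized rate of the $Y_{i0}$ is $R(h)+O_p(N^{-1/2})$. Theorem 2 therefore gives two-sided bounds for the full-sample clustering as well.

For stationary $\beta$-mixing periods, one may use $T'$ equal blocks, separated by gaps of length $l$, as the observations. Their joint law is within total variation distance $NT'\sup_i\beta_i(l)$ of the law with independent blocks (Yu, 1994). Theorem 2 then applies to rules that act on blocks, with this amount added to the failure probability and $R(h)$ computed under independent blocks.

With the choice (5), the rule is evaluated $O(\log N)$ times per unit, and the sum (4) has at most $2^n\le N^\delta$ terms.

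## 5. Discussion

Under independence over periods and a weak link between the rule and the groups, subsampling can measure the accuracy of a clustering rule as well as its stability. The information lies in the joint pattern of labels along a chain of overlapping subsamples. Theorem 1 also applies outside clustering, since any statistic with values in $[0,1]$ defines a randomized rule with two labels.

Several limitations remain. The constants are conservative, and the choice (5) is useful only for very large $N$. We make no claim about performance at $N=100$, where numerically optimized weights would be needed. The rule must be fixed independently of the units being evaluated, and Proposition 1 assumes accurate pilot slopes. Finally, we determine the minimax rate when $L\asymp T$ and the identification threshold $L\asymp\sqrt T$, but our bounds do not give the exact rate when $\sqrt T\ll L\ll T$.

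## Appendix A. Technical proofs

Constants $c,C$ may change from line to line. We use two facts from approximation theory (DeVore and Lorentz, 1993).

- *Jackson's theorem.* Convolution with a suitable nonnegative even kernel of mass one approximates a periodic function with Lipschitz constant $H$ within $CH/(v+1)$ by a trigonometric polynomial of degree at most $v$.
- *Bernstein's inequality.* A trigonometric polynomial $F$ of degree at most $v$ satisfies $\|F'\|_\infty\le v\|F\|_\infty$.

### A.1. Proof of Theorem 1

*Step 1: the weights.* We have $L/(2nb)\le\gamma\le1/2$ and $d+1\le5/\sqrt\gamma$. Hence $n/(d+1)\ge\lambda/8$.

Let $\|\cdot\|_1$ denote the sum of the absolute coefficients of a polynomial. The Chebyshev recursion gives $\|\mathsf T_d\|_1\le3^d$. Since $\mathsf T_d(y)\ge y^d$ for $y\ge1$, we also have $\|q\|_1\le3^d$. Thus $q_j$ has no constant term, has degree at most $(j+1)(d+1)$, and satisfies $\|q_j\|_1\le3^{(j+1)(d+1)}$.

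There are $\binom{k-1}{m-1}\le2^n$ products in (3), and each has $\sum_u(j_u+1)(d+1)\le k(d+1)\le n$. Therefore $w(\ell)\neq0$ implies that all $\ell_u\ge1$ and $\sum_u\ell_u\le n$. Moreover $\sum_\ell|w(\ell)|\le6^n$. Setting all $x_u=1$ gives $\sum_\ell w(\ell)=1$.

*Step 2: an operator expansion.* Drop the index $i$ and work in $L^2(P^b)$. Let $\mathbf 1$ be the constant function and $\mathcal E$ the projection onto constants. The sequence $(X_t)$ is a stationary Markov chain. Its transition operator $K$ is the average, over sets $U$ of $s$ positions, of the projections that integrate out the coordinates in $U$.

In the Hoeffding decomposition (Efron and Stein, 1981), $K$ multiplies the component indexed by a nonempty set $V$ by $\Pr(U\cap V=\emptyset)\in[0,1-\gamma]$. So $K$ is self-adjoint, and its spectrum on mean-zero functions lies in $[0,1-\gamma]$. On this interval,

$$
|q|\le\frac1{\mathsf T_d(1+\gamma)}\le\frac1{1+d^2\gamma}\le\frac1{10},
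$$

because $\mathsf T_d$ is increasing and convex on $[1,\infty)$ and $\mathsf T_d'(1)=d^2$.

Put $B_j=q_j(K)$. These operators are self-adjoint and map constants to constants. Since $q(1)=1$ and $\sum_{j\le v}q_j=q^{v+1}$,

$$
\|B_j\|\le9^{-j},\qquad\sum_{j\ge0}B_j=\mathcal E. \tag{A.1}
$$

Let $M_g$ denote multiplication by $h_g$, a positive contraction. For a word $a=(a_1,\dots,a_m)$, the Markov property gives

$$
\Pr(Y_0=a_1,Y_{\ell_1}=a_2,\dots)=\langle\mathbf 1,M_{a_1}K^{\ell_1}M_{a_2}\cdots K^{\ell_{m-1}}M_{a_m}\mathbf 1\rangle .
$$

Write $[a;j]=\langle\mathbf 1,M_{a_1}B_{j_1}M_{a_2}\cdots B_{j_{m-1}}M_{a_m}\mathbf 1\rangle$. By (3) and (A.1),

$$
\mathrm E\,\xi(\varphi)=\sum_a\varphi(a)\sum_{|j|\le k-m}[a;j],\qquad\sum_{\text{all }j}[a;j]=\prod_up_{a_u}. \tag{A.2}
$$

*Step 3: the remainder.* Let $g^*$ maximize $p_g$ and put $r=1-p_{g^*}$. We claim that

$$
|[a;j]|\le m^2\,9^{-|j|}\,r\qquad\text{if }a\ne(g^*,\dots,g^*). \tag{A.3}
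$$

Choose $u$ with $a_u\ne g^*$. Then $[a;j]=\langle f,M_{a_u}f'\rangle$, where

$$
f=B_{j_{u-1}}M_{a_{u-1}}\cdots B_{j_1}M_{a_1}\mathbf 1,\qquad f'=B_{j_u}M_{a_{u+1}}\cdots B_{j_{m-1}}M_{a_m}\mathbf 1 .
$$

For every $g$ we have $\|M_g\mathbf 1-I(g=g^*)\mathbf 1\|\le\sqrt r$. Put $\beta=9^{-(j_1+\cdots+j_{u-1})}$. Applying the operators one at a time shows that $f$ is a constant of absolute value at most $\beta$, plus a remainder of norm at most $(u-1)\beta\sqrt r$. Since $\|M_{a_u}^{1/2}\mathbf 1\|^2=p_{a_u}\le r$, it follows that $\|M_{a_u}^{1/2}f\|\le m\beta\sqrt r$. The same argument applies to $f'$, and the Cauchy–Schwarz inequality gives (A.3).

Because the weights sum to one, we may subtract $\varphi(g^*,\dots,g^*)$ from $\varphi$ without changing the bias. This at most doubles its norm. Also,

$$
\sum_{|j|>k-m}9^{-|j|}\le3^{m-k}\sum_j3^{-|j|}\le3^{-k}(9/2)^m .
$$

By (A.2) and (A.3), the bias is at most $2\|\varphi\|_\infty G^mm^2(9/2)^m3^{-k}r$. Finally, $m^2(9/2)^m\le10^m$. ∎

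### A.2. Proofs of Theorem 2 and Corollary 1

**Lemma A.1.** *For $m\ge3$ there is a polynomial $\Psi$ of total degree at most $m-2$ such that $|\Psi-\psi|\le C_1/m$ on the simplex and $\|\Psi\|_1\le C_1^m$. The constant $C_1\ge1$ depends only on $G$.*

*Proof.* On the convex region where $p_g$ is largest, put $r=\sum_{e\ne g}p_e$. Then

$$
1/\psi=2-r-\sum_{e\ne g}p_e^2/r .
$$

The last term extends continuously to $r=0$, and its partial derivatives are bounded by 2 in absolute value. Also $1/\psi\ge1$, since $\sum_ep_e^2\le p_g$. Hence $\psi$ is Lipschitz on each region, and so on the simplex.

Extend $\psi$ to a Lipschitz function from $[-1,1]^G$ to $[0,1]$. Substitute $p_g=\cos t_g$ and apply Jackson's theorem in each coordinate with degree $\lfloor(m-2)/G\rfloor$. The resulting polynomial has error at most $C/m$ and is bounded by one on the cube. Its tensor Chebyshev expansion has at most $m^G$ terms, with coefficients bounded by $2^G$. Thus $\|\Psi\|_1\le(2m)^G3^m$. ∎

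*Proof of Theorem 2.* Choose $c_0$ so that $(10G^2C_1)^{c_0}\le3/2$. If $m<3$, then $\lambda$ is bounded and both claims hold for a large $C$. Otherwise $m\ge c\lambda$.

For (i), the mean of $\varphi_1$ under independent replications is $(1-\sum_gp_{ig}^2)\Psi(p_i)$. Under Assumption 2(a), $1-\sum_gp_{ig}^2\le2r_i$. Lemma A.1 and Theorem 1 give

$$
|\mathrm E\,\xi_i(\varphi_1)-r_i|\le(2C_1/m+2\cdot2^{-k})\,r_i\le Cr_i/\lambda. \tag{A.4}
$$

The variables $\xi_i(\varphi_1)$ are independent and bounded by $H=(6C_1)^n$. Each vanishes if all its $n+1$ labels equal $g_i$, so its second moment is at most $H^2(n+1)r_i$. By Bernstein's concentration inequality, with probability at least $1-2e^{-\eta}$,

$$
|\hat R-\mathrm E\hat R|\le H\sqrt{\frac{2(n+1)R\eta}N}+\frac{2H\eta}N\le e^{-n}R+\frac{A^n\eta}N \tag{A.5}
$$

for a suitable $A$. Since $n\ge\lambda$, part (i) follows.

For (ii), let $r_i^0$ be the error probability of $h^0$. Consider $v=m-1\ge2$ independent labels from $h^0$, and let $e_i$ be the probability that their most frequent label is not $g_i$. If $r_i^0\le1/16$, an error needs at least $v/2$ wrong labels, so

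$$
e_i\le(4r_i^0)^{v/2}\le16\,r_i^0\,2^{-v}.
$$

If $r_i^0>1/16$, Hoeffding's inequality gives $e_i\le Ge^{-v\mu^2/2}\le16Gr_i^0e^{-v\mu^2/2}$.

The mean of $\varphi_2$ under independent replications is within $e_i$ of $r_i$. The paired label equals $(g_i,g_i)$ with probability at least $1-r_i-r_i^0$. Theorem 1 with $G^2$ labels therefore gives

$$
|\mathrm E\,\xi_i(\varphi_2)-r_i|\le Ce^{-c\lambda}(r_i+r_i^0).
$$

The variable $\xi_i(\varphi_2)$ vanishes when all paired labels equal $(g_i,g_i)$. So (A.5) holds for $\tilde R$ with $R(h)+R(h^0)$ in place of $R$. ∎

*Proof of Corollary 1.* By a union bound, all $J$ estimates have error at most $\epsilon R(h^{(j)})+e$. In (i), $\epsilon=C/\Lambda$ and $e=\eta N^{\delta-1}$. In (ii), $\epsilon=Ce^{-c\Lambda}$ and $e=\epsilon R(h^0)+\eta N^{\delta-1}$. For $\epsilon\le1/2$, the selected rule has rate at most

$$
\frac{(1+\epsilon)\min_jR(h^{(j)})+2e}{1-\epsilon}\le(1+4\epsilon)\min_jR(h^{(j)})+4e.\qquad∎
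$$

### A.3. Proof of Theorem 3

We use moment matching, as in Cai and Low (2011) and Vinayak et al. (2019). The rule $h^M$ chooses slope $+1$ with probability $1/2+f(u)$, where

$$
f(u)=\kappa_b\int_0^u(1-z^2)^{b_0}dz,\qquad b_0=\Big\lfloor\frac{b-1}2\Big\rfloor,\qquad\kappa_b=\frac{2b_0+1}{2^{2b_0+1}}\binom{2b_0}{b_0}\asymp\sqrt b .
$$

For odd $b$ this follows by differentiating the binomial tail. For even $b$, fair tie-breaking is equivalent to discarding one vote at random. The error probability is $1/2-|f(u)|$. Put

$$
v=\min\{T,\lceil\log_2(8N)\rceil\}\asymp D,\qquad\Delta=\{v/(16T)\}^{1/2}.
$$

*Step 1: reduction to approximation.* Let $\mathcal I\subset[-\Delta,\Delta]$ be compact. Let $\epsilon$ be the best uniform error in approximating $|f|$ on $\mathcal I$ by a polynomial of degree at most $v$. By the Hahn–Banach and Riesz theorems, there are probability measures $\Pi_0,\Pi_1$ on $\mathcal I$ whose first $v$ moments agree and whose integrals of $|f|$ differ by $2\epsilon$. An arbitrarily small common translation removes any atom at zero and preserves the equality of moments. It changes the gap arbitrarily little, so we ignore it below.

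The likelihood ratios of one unit at $u$ and $u'$, relative to $u=0$, have inner product $(1+uu')^T$. Hence the squared $L^2$ distance between the two mixture likelihood ratios is

$$
\sum_{j=v+1}^T\binom Tj\Big\{\int u^jd(\Pi_1-\Pi_0)\Big\}^2\le4\sum_{j>v}\Big(\frac{eT\Delta^2}j\Big)^j\le\frac43\,4^{-v}.
$$

It is zero if $v=T$. If the $u_i$ are drawn independently from $\Pi_0$ or from $\Pi_1$, the two laws of the panel are therefore within total variation distance $1/8$.

Under each prior, $R(h^M)$ has standard deviation at most $N^{-1/2}$, and its two means differ by $2\epsilon$. The two-point inequality gives

$$
\sup\mathrm E|\check R-R(h^M)|\ge\tfrac78\epsilon-N^{-1/2}. \tag{A.6}
$$

Since $v\le C\log N$, the last term is negligible relative to both bounds on $\epsilon$ below.

*Step 2: part (i).* Take $\mathcal I=[-\Delta,\Delta]$. The function $F(t)=|f(\Delta\cos t)|$ has Lipschitz constant at most $H=\kappa_b\Delta$. Let $F_*$ be the best polynomial approximation after the same substitution. Let $F_J$ be the Jackson approximation of degree at most $v$, which is also a polynomial in $\cos t$.

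We have $\|F_J'\|_\infty\le H$ and $\|F_*-F_J\|_\infty\le2\|F-F_J\|_\infty\le CH/v$. Bernstein's inequality gives $\|F_*''\|_\infty\le C_2vH$ for some $C_2\ge1$. Comparing the second differences of $F$ and $F_*$ at $\pi/2$, with step $z$, yields

$$
2f(\Delta\sin z)\le4\epsilon+C_2vHz^2 .
$$

Take $z=1/(2C_2v)$. Then $b_0\Delta^2z^2\le1/32$, so the left side is at least $Hz$. Thus $\epsilon\ge Hz/8\ge c/\sqrt v$, and (A.6) proves (i).

*Step 3: part (ii).* Define $u_0$ by $f(u_0)=\mu/2$. Hoeffding's inequality gives $u_0\le C/\sqrt b$, so $2u_0\le\Delta$ for large $D$. The margin condition holds on $\mathcal I=\{u_0\le|u|\le\Delta\}$.

The best approximation on this set can be taken to be even. Write it as $Q(u^2)$, where $|Q|\le1$ on $[u_0^2,\Delta^2]$. A polynomial of degree at most $v$ that is bounded by one on $[-1,1]$ is bounded at any complex $z$ by $\max_\pm|z\pm\sqrt{z^2-1}|^v$ (Bernstein's lemma; Ransford, 1995). After rescaling, this gives

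$$
|Q(u^2)|\le\exp(Cvu_0/\Delta)\le\exp(C\sqrt v)\qquad\text{for complex }|u|\le3u_0 .
$$

On the same disc, $|f(u)|\le\kappa_b|u|e^{b|u|^2}\le C$.

The polynomial $Q(u^2)-f(u)$ is therefore bounded by $\exp(C\sqrt v)$ on the disc and by $\epsilon$ on $[u_0,2u_0]$. Its value at $-u_0$ is at least $\mu-\epsilon$. Let $\omega\in(0,1)$ be the harmonic measure, seen from $-1$, of the slit $[1,2]$ in the disc of radius 3. The two-constants theorem (Ransford, 1995) gives

$$
\mu-\epsilon\le\epsilon^\omega\exp\{(1-\omega)C\sqrt v\}.
$$

Hence $\epsilon\ge\exp(-C\sqrt v)$ after enlarging $C$, and (A.6) proves (ii).

*Step 4: part (iii).* Give each unit an observed type in $\{0,1\}$, uniformly at random. Rule $h^{(j)}$ uses $h^M$ on units of type $j$. On the other type it uses $h^M$ or a fair coin, with equal probabilities. Both rules satisfy Assumption 2(a).

Use the priors from Step 2. Under one hypothesis type $j$ has prior $\Pi_j$, and under the other it has prior $\Pi_{1-j}$. The two panel laws are again within total variation distance $1/8$. The difference $R(h^{(0)})-R(h^{(1)})$ has means $\pm\epsilon/2$ under the two hypotheses and standard deviation at most $N^{-1/2}$. Under one of them, any selector chooses the rule with the larger mean with probability at least $7/16$. Its expected excess rate is then at least $7\epsilon/32-N^{-1/2}$. ∎

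### A.4. Proof of Theorem 4

For (i), take $n=L$ in (A.4). Observationally equivalent populations give the same expectation of $\xi_i(\varphi_1)$, and this expectation is within $C\sqrt b/L$ of both rates. If $L=1$ or $m<3$, the claim holds trivially for a large $C$.

The lower bounds rest on the following lemma.

**Lemma A.2.** *Let $\theta$ and $\theta'$ be probability distributions on $\{0,\dots,b\}$ with the same moments up to order $L$, and suppose that $\theta'_0=0$. Then $\mathcal W(b,T)\ge\pi^{-1}\arcsin\sqrt{\theta_0}$.*

*Proof.* Fix a large integer $M$. Take independent standard normal variables $\zeta_V$ indexed by the subsets $V$ of $\{1,\dots,M\}$. For each set $S$ of size $b$, define

$$
\Gamma_S=\sum_{V\subset S}\Big\{\theta_{|V|}\Big/\binom b{|V|}\Big\}^{1/2}\zeta_V,\qquad H_S=I(\Gamma_S>0).
$$

If $|S\setminus S'|=l$, then

$$
\operatorname{cov}(\Gamma_S,\Gamma_{S'})=\sum_j\theta_j\binom{b-l}j\Big/\binom bj=\sum_j\theta_j\binom{b-j}l\Big/\binom bl .
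$$

This is the mean under $\theta$ of a polynomial of degree $l$. Within a set $U$ of at most $T$ indices, we have $l\le L$. Thus $(H_S)_{S\subset U}$ has the same law under $\theta$ and $\theta'$.

We turn these arrays into populations for a single rule by parity secret sharing; a related device appears in Hubička et al. (2022). Independently for each $S$, draw bits $(\sigma_{S,x})_{x\in S}$ uniformly subject to $\sum_x\sigma_{S,x}=H_S$ modulo 2. Put $z_x=(x,(\sigma_{S,x})_{S\ni x})$, and let $P$ be uniform on $z_1,\dots,z_M$. Let $\Pi$ and $\Pi'$ be the laws of this random $P$ under $\theta$ and $\theta'$.

Given $b$ observations with distinct indices forming $S$, the rule returns $\sum_{x\in S}\sigma_{S,x}$ modulo 2. If an index is repeated, it returns 0. This rule is the same in both populations.

Condition on the indices of $T$ draws from $P$, and let $U$ be their set. For $S\not\subset U$, the observed shares are independent fair bits. The law of the draws thus depends on the array only through $(H_S)_{S\subset U}$. Hence $\int P^Td\Pi=\int P^Td\Pi'$.

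Given $\zeta_\emptyset$, the variables $H_S$ and $H_{S'}$ are independent whenever $S$ and $S'$ are disjoint. As $M\to\infty$, the fraction of intersecting pairs and the probability of a repeated index both vanish. So the probability under $P$ of label 1 converges in $L^2$ to $\Pr(\Gamma_S>0\mid\zeta_\emptyset)$. Consequently,

$$
R(h,\Pi)\to\Pr(\Gamma_S\zeta_\emptyset<0)=\pi^{-1}\arccos\sqrt{\theta_0},\qquad R(h,\Pi')\to1/2.\qquad∎
$$

We construct $\theta$ and $\theta'$ from divided differences at square nodes, following Špalek (2008) and Bun and Thaler (2015). For integers $a\ge2$ and $v\ge1$, take the nodes $0,1,a,4a,\dots,av^2$. Give node $x$ a signed mass $\nu(x)$ proportional to $1/\prod_{x'\ne x}(x-x')$, normalized by $\nu(0)=1$. This measure annihilates polynomials of degree at most $v$, and $\nu(1)<0$. Direct calculation gives

$$
|\nu(aj^2)|=\frac{2(v!)^2}{(aj^2-1)(v+j)!\,(v-j)!}\le\frac4{aj^2},\qquad1\le j\le v .
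$$

The positive and negative parts of $\nu$ therefore have a common mass of at most $1+7/a$.

For (iii), take $v=L+1$ and $a=\lfloor b/v^2\rfloor$. The claim is trivial if $a<2$. Otherwise let $\theta,\theta'$ be the normalized positive and negative parts of $\nu$. Then $\theta_0'=0$ and $1-\theta_0\le7/a\le14v^2/b$. Lemma A.2 gives

$$
\mathcal W(b,T)\ge\tfrac12-\tfrac12\sqrt{1-\theta_0}\ge\tfrac12-2v/\sqrt b .
$$

For (ii), take $a=2$, $r=\lfloor2L^2/b\rfloor+1$ and $v=\lfloor\sqrt{b/(2r)}\rfloor$. The assumptions give $v\ge1$. The $r$-fold convolution of $\nu$ is supported in $\{0,\dots,b\}$, has mass one at zero, and has total variation norm at most $9^r$. Its generating polynomial vanishes at 1 to order at least $r(v+1)>\sqrt{rb/2}>L$. It therefore annihilates polynomials of degree at most $L$. Its normalized positive and negative parts have $\theta_0\ge2\cdot9^{-r}$ and $\theta'_0=0$. Lemma A.2 gives $\mathcal W(b,T)\ge(\sqrt2/\pi)3^{-r}\ge3^{-2-2L^2/b}$. ∎

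### A.5. Proof of Proposition 1

Let $\hat S_i$ be the sample version of $S_i$ based on $b$ periods. It is convex and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
\mathrm E\sup_{\|\theta\|\le\Delta/2}|\hat S_i(\theta)-S_i(\theta)|\le2M_0\Delta/\sqrt b .
$$

Choose $c\le1/4$ with $(4c_2+2c_1)c^2<c_1/4$, and put $u=c\Delta$. If $b\Delta^2$ is large enough, Markov's inequality shows that the supremum is below $c_1u^2$ with probability at least $3/4$.

On that event, $\hat S_i>0$ on the sphere of radius $u$, so convexity gives $|\tilde\alpha_i-\alpha_i|\le u$. Rule (2) compares $\hat S_i$ at the points $(\tilde\alpha_i-\alpha_i,\bar{\boldsymbol\beta}_g-\boldsymbol\beta_{g_i})$. For $g=g_i$, the point has norm at most $2u$, and the value is at most $(4c_2+c_1)u^2$. For $g\ne g_i$, its norm is at least $\Delta/2$, and by convexity the value is at least $c_1\Delta^2/4-c_1u^2$. The second bound exceeds the first, so $p_{ig_i}\ge3/4$. ∎

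## References

Ben-David, S., von Luxburg, U., Pál, D., 2006. A sober look at clustering stability. In: Conference on Learning Theory, pp. 5–19.

Bonhomme, S., Manresa, E., 2015. Grouped patterns of heterogeneity in panel data. Econometrica 83, 1147–1184.

Bun, M., Thaler, J., 2015. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Inform. and Comput. 243, 2–25.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012–1041.

Dawid, A.P., Skene, A.M., 1979. Maximum likelihood estimation of observer error-rates using the EM algorithm. Appl. Statist. 28, 20–28.

DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer.

Dzemski, A., Okui, R., 2021. Convergence rate of estimators of clustered panel models with misclassification. Econom. Lett. 203, 109844.

Dzemski, A., Okui, R., 2024. Confidence set for group membership. Quant. Econ. 15, 245–277.

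Efron, B., Stein, C., 1981. The jackknife estimate of variance. Ann. Statist. 9, 586–596.

Golub, G.H., Varga, R.S., 1961. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math. 3, 147–168.

Gu, J., Volgushev, S., 2019. Panel data quantile regression with grouped fixed effects. J. Econometrics 213, 68–91.

Halmos, P.R., 1946. The theory of unbiased estimation. Ann. Math. Statist. 17, 34–43.

Hubička, J., Konečný, M., Nešetřil, J., 2022. All those EPPA classes (strengthenings of the Herwig–Lascar theorem). Trans. Amer. Math. Soc. 375, 7601–7667.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lin, C.-C., Ng, S., 2012. Estimation of panel data models with parameter heterogeneity when group membership is unknown. J. Econom. Methods 1, 42–55.

Loper, J., Regier, J., 2024. Model-free error assessment for breadth-first studies, with applications to cell-perturbation experiments. arXiv:2208.01745.

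Luo, Y., Barber, R.F., 2024. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Monti, S., Tamayo, P., Mesirov, J., Golub, T., 2003. Consensus clustering: a resampling-based method for class discovery and visualization of gene expression microarray data. Mach. Learn. 52, 91–118.

Nisan, N., Szegedy, M., 1994. On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 301–313.

Nishi, M., Okui, R., 2026. Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.

Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press.

Shao, J., Wu, C.F.J., 1989. A general theory for jackknife variance estimation. Ann. Statist. 17, 1176–1197.

Sherstov, A.A., 2013. Making polynomials robust to noise. Theory Comput. 9, 593–615.

Špalek, R., 2008. A dual polynomial for OR. arXiv:0803.4516.

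Steinhardt, J., Liang, P., 2016. Unsupervised risk estimation using only conditional independence structure. In: Advances in Neural Information Processing Systems 29.

Su, L., Shi, Z., Phillips, P.C.B., 2016. Identifying latent structures in panel data. Econometrica 84, 2215–2264.

Tian, K., Kong, W., Valiant, G., 2017. Learning populations of parameters. In: Advances in Neural Information Processing Systems 30.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S.M., 2019. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

von Luxburg, U., 2010. Clustering stability: an overview. arXiv:1007.1075.

Vu, P., Faridani, S., 2026. How replicable are statistically significant findings? arXiv:2608.23257.

Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab. 22, 94–116.

Zhang, Y., Wang, H.J., Zhu, Z., 2019. Quantile-regression-based clustering for panel data. J. Econometrics 213, 54–67.
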